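# The Exact Damping Threshold of Prescribed Performance Observers of Order Six and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed performance observer (PPO) of Trakas and Bechlioulis keeps its output estimation error inside a funnel by means of a barrier function. We ask how well damped its poles must be for it to converge like a linear high-gain observer from every initial state in the funnel. We assume a noise-free measurement with bounded $n$-th derivative, a sufficiently small terminal funnel width, and a barrier whose slope is smallest at the origin. For every order $n\ge6$ we find the exact threshold: all gains with a larger damping ratio work, and some gain at the threshold fails. The threshold is $\cos(2\pi/n)/\sqrt2$ for even $n$, and the maximum of an explicit scalar function for odd $n$. Arbitrarily close to it, the derivative estimates can diverge while the output error stays in its funnel. For the logarithmic barrier, all Hurwitz gains work if and only if $n\le3$. For $n=4,5$ we obtain only bounds on the threshold.

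**Index Terms:** Prescribed performance observer; High-gain observer; Absolute stability; Zames–Falb multipliers; Pole placement.

## I. Introduction

High-gain observers (HGOs) have a simple tuning rule. Any Hurwitz polynomial supplies suitable gains, and the estimation error then converges to a small residual set from any initial state [2]. The PPO of Trakas and Bechlioulis [1], which follows the earlier design [3], passes the innovation of the HGO through a barrier function, so that the output estimation error obeys a prescribed bound. The differential gain now grows without limit near the funnel boundary. Accordingly, the analysis in [1] supplements the Hurwitz property with a matrix inequality on an inner part of the funnel and with a margin on the initial error. This raises a question: *which pole locations make the PPO work on its entire funnel?*

Related observers do not settle this question. Prasov and Khalil [4] use a nonlinear innovation with bounded slope. The funnel pre-compensator [5]–[7] injects its barrier gain along a second vector, computed from a Lyapunov equation, whereas the PPO has a single gain vector. The recent differentiator [8] gives explicit error bounds on the entire funnel, but it has first-order dynamics.

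The problem is one of absolute stability with an infinite sector. A damping ratio of at least $1/\sqrt2$ implies Kalman's return difference inequality [9], and with it the classical tolerance of sector nonlinearities [10]. For smaller damping one may try to freeze the gain, as in the Kalman conjecture. That conjecture holds up to order three [11] and for plants with no zeros and no resonant poles [12], but it fails in general from order four on [13], [14]. The linear part of the PPO has $n-1$ zeros, which may lie arbitrarily close to the imaginary axis. To our knowledge, the damping needed in a given order has not been determined.

Under the assumptions of Section II, this paper makes three contributions:

- For every $n\ge6$ we determine the exact damping threshold above which the PPO satisfies the error estimate of a linear HGO on its entire funnel. No matrix inequality or initialization margin is needed. The threshold is the same for all barriers in the class considered. At $n=6$ it is half the classical value $1/\sqrt2$.
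- For every $n\ge5$ we give Hurwitz gains and initial states for which the derivative estimates diverge, although the prescribed output performance is met.
- For the logarithmic barrier of [1] we show that the Hurwitz rule is valid exactly for $n\le3$. At $n=4$ the error can oscillate forever even though every frozen-gain system is stable.

The proofs use the multipliers of O'Shea [15] and Zames and Falb [16]. Multipliers of nearly constant phase go back to the off-axis circle criterion [17], and our extremal argument resembles the proof of the secant condition [18]. The new ingredients are a sharp gain–phase inequality for polynomials with roots in a sector, and an explicit multiplier whose phase matches that inequality on a whole frequency band.

Section II formulates the problem and reduces it to a frequency condition. Section III constructs the threshold and the multiplier. Section IV proves the main theorems, Section V gives examples, and Section VI closes the paper.

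## II. Problem Statement and Preliminaries

For $n\ge2$, consider the chain of integrators
$$\dot e=Ae+B\Delta(t),\qquad e_1=C^Te,\tag{1}$$
where $A$ is the $n\times n$ upper shift matrix, $B=[0,\dots,0,1]^T$ and $C=[1,0,\dots,0]^T$. The tracking error of a plant in normal form satisfies (1), with $\Delta$ collecting the unknown terms. The PPO of [1] is
$$\dot{\hat e}_i=\hat e_{i+1}+\frac{\gamma_i\,r(t)}{r_\infty^i}\,T\!\left(\frac{e_1-\hat e_1}{r(t)}\right),\qquad i=1,\dots,n,\tag{2}$$
with $\hat e_{n+1}:=0$ and
$$r(t)=(r(0)-r_\infty)\mathrm e^{-l_ot}+r_\infty,\qquad r(0)\ge r_\infty,\quad r_\infty\in(0,1),\quad l_o>0.$$
The estimation error $\tilde e:=e-\hat e$ is always initialized in the funnel, that is, $|\tilde e_1(0)|<r(0)$.

**Assumption 1.** The signal $e_1$ is measured without noise, and $\Delta$ is piecewise continuous with $|\Delta(t)|\le\bar\Delta$.

**Assumption 2.** The barrier $T:(-1,1)\to\mathbb R$ is continuously differentiable, with $T(0)=0$, $T'(\xi)\ge T'(0)=1$, and $T(\xi)\to\pm\infty$ as $\xi\to\pm1$.

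*Remark 1.* Assumption 2 covers the logarithmic barrier $T=\operatorname{artanh}$ of [1] and the funnel gain $T(\xi)=\xi/(1-\xi^2)$. The barrier need not be odd.

The gain vector $\gamma=[\gamma_1,\dots,\gamma_n]^T$ defines the polynomials
$$q(s):=\gamma_1s^{n-1}+\dots+\gamma_n,\qquad p(s):=s^n+q(s).$$
Let $\eta_i:=r_\infty^{i-1}\tilde e_i$. We call a Hurwitz polynomial $p$ **admissible** if there are $c,\alpha,\epsilon_0>0$, depending only on $p$ and $T$, with the following property. Whenever $l_or_\infty\le\epsilon_0$ and $\bar\Delta r_\infty^{n-1}\le\epsilon_0$, every solution initialized in the funnel satisfies
$$\|\eta(t)\|\le c\,\mathrm e^{-\alpha t/r_\infty}\|\eta(0)\|+c\,\bar\Delta r_\infty^n,\qquad t\ge0.\tag{3}$$
This is the standard estimate for a linear HGO.

The **damping ratio** of $p$ is $\zeta(p):=\min\{-\operatorname{Re}\lambda/|\lambda|:p(\lambda)=0\}$. Our goal is to compute
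$$\zeta_n^*:=\inf\{\zeta\ge0:\text{ every Hurwitz }p\text{ of degree }n\text{ with }\zeta(p)>\zeta\text{ is admissible}\}.$$

### A. Notations

- $j$ is the imaginary unit and $\|\cdot\|$ is the Euclidean norm. A prime denotes differentiation with respect to the argument.
- $\mathcal D:=(-1,1)\times\mathbb R^{n-1}$.
- $\psi(\xi):=T(\xi)-\xi$. This function is nondecreasing, and $\psi(0)=\psi'(0)=0$.
- $A_o:=A-\gamma C^T$ has characteristic polynomial $p$, and $H(s):=C^T(sI-A_o)^{-1}\gamma=q(s)/p(s)$.

### B. Preliminaries on the Error Dynamics

In the variables $x:=\eta/r$ and $\tau:=t/r_\infty$, equations (1) and (2) become
$$x'=Ax-\gamma T(x_1)+\sigma x+Bw,\qquad x\in\mathcal D,\tag{4}$$
where $\sigma:=-r_\infty\dot r/r$ and $w:=r_\infty^n\Delta/r$. Thus $0\le\sigma\le l_or_\infty$ and $|w|\le\bar\Delta r_\infty^{n-1}$. For $r\equiv r_\infty$ and $\Delta\equiv0$ we obtain the nominal system
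$$x'=Ax-\gamma T(x_1)=A_ox-\gamma\psi(x_1).\tag{5}$$
The first lemma uses the zero-dynamics coordinates familiar from funnel control [19].

**Lemma 1.** Let Assumptions 1 and 2 hold and let $p$ be Hurwitz.

1. Every solution exists for all $t\ge0$ and satisfies $|\tilde e_1(t)|<r(t)$.
2. If $q$ is Hurwitz, each solution of (5) stays in a compact subset of $\mathcal D$. If, in addition, all solutions of (5) tend to zero, then $p$ is admissible.
3. If $q(\lambda)=0$ with $\operatorname{Re}\lambda\ge0$, then $p$ is not admissible. If $\operatorname{Re}\lambda>0$, the solution of (5) from $[0,h,0,\dots,0]^T$ grows exponentially whenever $h>|\lambda|^2/\operatorname{Re}\lambda$.

*Proof.* We treat the three claims in turn.

*Phase A.* Put $z_i:=x_{i+1}-(\gamma_{i+1}/\gamma_1)x_1$ for $i=1,\dots,n-1$. Then
$$z'=(A_q+\sigma I)z+b_1x_1+b_2w,\qquad x_1'=x_2+\sigma x_1-\gamma_1T(x_1),\tag{6}$$
where $b_1,b_2$ are constant vectors and $A_q$ has characteristic polynomial $q/\gamma_1$. Since $|x_1|<1$, both $z$ and $x_2$ are bounded on bounded intervals. As $\gamma_1>0$, the second equation keeps $x_1$ away from $\pm1$ on such intervals. This proves claim 1.

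*Phase B.* Let $q$ be Hurwitz and $\sigma,|w|\le\epsilon_0\le1$. For small $\epsilon_0$, (6) gives constants $c_1,\alpha>0$ such that
$$\|x(\tau)\|\le c_1\mathrm e^{-\alpha\tau}\|x(0)\|+c_1.\tag{7}$$
Hence $\|x\|\le2c_1$ after the time $\tau_0:=\alpha^{-1}\ln\max\{1,\|x(0)\|\}$. Choose $\bar\xi\in(0,1)$ with $\gamma_1|T(\pm\bar\xi)|\ge2c_1+2$. After $\tau_0$ we have $|x_1|'\le-1$ whenever $|x_1|\ge\bar\xi$. Therefore, for $\tau\ge\tau_0+1$, the state lies in the compact set
$$\mathcal K:=\{\|x\|\le2c_1,\ |x_1|\le\bar\xi\}\subset\mathcal D.$$

Let $W(x):=x^TPx$, where $A_o^TP+PA_o=-2I$. Choose $\beta>0$ so that $\mathcal N:=\{W\le\beta\}\subset\mathcal D$ and $2|x^TP\gamma\,\psi(x_1)|\le\|x\|^2$ on $\mathcal N$. On this set,
$$\tfrac{d}{d\tau}W(x)\le-\|x\|^2+2\sigma W(x)+2\|PB\|\,\|x\|\,|w|.$$
So $\mathcal N$ is positively invariant for small $\epsilon_0$. Since $\eta=rx$ and $dr/d\tau=-\sigma r$, we also have
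$$\tfrac{d}{d\tau}W(\eta)\le-\|\eta\|^2+2\|PB\|\,\|\eta\|\,\bar\Delta r_\infty^n\qquad\text{while }x\in\mathcal N.\tag{8}$$

Suppose that all solutions of (5) tend to zero. By compactness, those starting in $\mathcal K$ lie in $\{W<\beta/2\}$ at a common time $\tau_1$. Up to that time they fill a compact subset of $\mathcal D$. By Gronwall's inequality, for small $\epsilon_0$ every solution of (4) passes from $\mathcal K$ to $\mathcal N$ within time $\tau_1$. Thus the first entry time into $\mathcal N$ satisfies $\tau_2\le\tau_0+1+\tau_1$.

If $\tau_2>0$, then $x(0)\notin\mathcal N$. By the definition of $\tau_0$, the quantity $\mathrm e^{-\alpha\tau}\|x(0)\|$ is then bounded below on $[0,\tau_2]$ by a positive constant independent of the solution. The last term of (7) can therefore be absorbed into the first. Since $r$ is nonincreasing, $\|\eta\|\le c_2\mathrm e^{-\alpha\tau}\|\eta(0)\|$ on $[0,\tau_2]$. Applying (8) from $\tau_2$ onward, and decreasing $\alpha$ if necessary, gives (3).

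*Phase C.* Let $q(\lambda)=0$, so that $\lambda\ne0$. Along (5), the function $v:=\sum_i\lambda^{n-i}x_i$ satisfies $v'=\lambda v-\lambda^nx_1$. Hence, while $v\ne0$,
$$|v|'\ge(\operatorname{Re}\lambda)|v|-|\lambda|^n.$$
For the stated initial point, $|v(0)|=|\lambda|^{n-2}h$, which proves the growth claim. If only $\operatorname{Re}\lambda\ge0$, we still have $|v(\tau)|\ge|\lambda|^{n-2}h-|\lambda|^n\tau$. Fixing a large $\tau$ and letting $h\to\infty$ contradicts (3) with $\bar\Delta=0$. ∎

The next lemma is a version of the criterion of [15], [16]. We include a proof because the slope of $\psi$ is unbounded and the frequency inequality is not uniform.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $p$ and $q$ be Hurwitz. Consider
$$M(\omega)=d+jb\omega+\sum_l c_l\,(1-\mathrm e^{j\omega h_l}),\tag{9}$$
with $b,h_l\in\mathbb R$, $d,c_l\ge0$ and $\sum_l c_l<\infty$. If $\operatorname{Re}[M(\omega)H(j\omega)]>0$ for all $\omega>0$, then $p$ is admissible.

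*Proof.* By Lemma 1, the positive limit set $\Omega$ of a solution of (5) is a nonempty compact invariant subset of $\mathcal D$. The origin is locally asymptotically stable, so it suffices to show that $0\in\Omega$.

By the Krylov–Bogolyubov theorem, a continuous flow on a compact metric space has an invariant probability measure. Draw $x(0)$ from such a measure on $\Omega$. Then $x(\tau)$ and $v(\tau):=\psi(x_1(\tau))$ are bounded stationary processes on $\mathbb R$, and
$$x(\tau)=-\int_0^\infty \mathrm e^{A_ou}\gamma\,v(\tau-u)\,du.\tag{10}$$
By Bochner's theorem, $\mathbb E[v(0)v(\tau)]=\int\mathrm e^{j\omega\tau}d\mu(\omega)$ for a finite, symmetric, nonnegative measure $\mu$. Hence
$$g(\tau):=\mathbb E[v(0)x_1(\tau)]=-\int\mathrm e^{j\omega\tau}H(j\omega)\,d\mu(\omega).$$
This function is differentiable because $\omega H(j\omega)$ is bounded.

Since $\xi\psi(\xi)\ge0$, we have $g(0)\ge0$. A primitive $\Psi$ of $\psi$ is convex, so
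$$v(0)\,(x_1(\tau)-x_1(0))\le\Psi(x_1(\tau))-\Psi(x_1(0)).$$
Taking expectations gives $g(\tau)\le g(0)$ for all $\tau$, and thus $g'(0)=0$. Consequently,
$$0\le d\,g(0)+b\,g'(0)+\sum_lc_l\,(g(0)-g(h_l))=-\int\operatorname{Re}[M(\omega)H(j\omega)]\,d\mu.$$
The integrand is even, nonnegative at zero and positive elsewhere. So $\mu$ is concentrated at zero, and $v$ is almost surely constant in time. By (10), $x$ is almost surely an equilibrium of (5). The only equilibrium is the origin, so $0\in\Omega$. ∎

## III. Threshold and Multiplier Design

### A. Gain–Phase Inequalities

We proceed in three steps. We first describe the factors of $p$, then identify the extremal polynomial, and finally estimate the high-frequency behavior.

*Step 1.* Let $p$ be Hurwitz and $m:=\lfloor n/2\rfloor$. Pairing the real roots, write
$$p(s)=(s+\omega_{m+1})^{n-2m}\prod_{i=1}^m(s^2+2\delta_i\omega_is+\omega_i^2),\qquad\delta_i\ge\zeta(p),\quad\omega_i>0.$$
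For $\omega>0$ put $a_i:=\omega_i/\omega$ and
$$R_i\mathrm e^{j\phi_i}:=1-a_i^2+2j\delta_ia_i\quad(i\le m),\qquad R_{m+1}\mathrm e^{j\phi_{m+1}}:=1+ja_{m+1},$$
with $R_i>0$ and $\phi_i\in(0,\pi)$. The last factor is present only for odd $n$. Set $\varrho:=\prod_iR_i$ and $\Phi:=\sum_i\phi_i$. Then
$$\frac{p(j\omega)}{(j\omega)^n}=\varrho\,\mathrm e^{-j\Phi},\qquad H(j\omega)=1-\frac{\mathrm e^{j\Phi}}{\varrho}.\tag{11}$$

For a single factor $R\mathrm e^{j\phi}=1-a^2+2j\zeta a$, eliminating $a$ gives
$$R^2\sin^2\phi=4\zeta^2(1-R\cos\phi).\tag{12}$$
Solving for $R$, and differentiating $\cot\phi=(a^{-1}-a)/(2\zeta)$, we obtain
$$R=\mathcal R_\zeta(\phi):=\frac{2}{\cos\phi+Q},\qquad\frac{d\phi}{d\ln a}=Q\sin\phi,\qquad Q:=\sqrt{\cos^2\phi+\zeta^{-2}\sin^2\phi}.\tag{13}$$
The linear factor obeys the same formulas with $Q=\cos\phi$. Thus $\Phi$ decreases strictly from $n\pi/2$ to $0$ as $\omega$ increases. Moreover, $\mathcal R_\zeta(\phi)$ is strictly increasing in $\zeta$, and every factor of $p$ satisfies
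$$R_i>\mathcal R_\zeta(\phi_i)\qquad\text{if }0<\zeta<\zeta(p).\tag{14}$$

*Step 2.* For $n\ge5$ and $\theta\in[0,\pi/2]$ define
$$Z_m(\theta):=\frac{(\cos\theta)^{1/m}\,\sin\frac{2\pi-\theta}{m}}{2\sqrt{1-(\cos\theta)^{1/m}\cos\frac{2\pi-\theta}{m}}}$$
and
$$\zeta_n:=\begin{cases}Z_m(0)=\dfrac{\cos(2\pi/n)}{\sqrt2},&n=2m,\\[2mm]\displaystyle\max_{0\le\theta\le\pi/2}Z_m(\theta),&n=2m+1.\end{cases}\tag{15}$$
For even $n$ put $\theta_0:=0$. For odd $n$ let $\theta_0$ be a maximizer. It lies in $(0,\pi/2)$, because $Z_m\ge0$, $Z_m(\pi/2)=0$ and $Z_m'(0)=\sin(\pi/m)/(2\sqrt2\,m)>0$. Define
$$R_0:=(\cos\theta_0)^{1/m},\qquad\phi_0:=\frac{2\pi-\theta_0}{m},\qquad a_0:=\sqrt{1-R_0\cos\phi_0}.$$
Then $1-a_0^2+2j\zeta_na_0=R_0\mathrm e^{j\phi_0}$. From $1\ge R_0^2=1+(4\zeta_n^2-2)a_0^2+a_0^4$ we get $\zeta_n<1/\sqrt2$. For $n\ge6$ we also have $\zeta_n\ge Z_m(0)\ge\zeta_6=1/\sqrt8$.

The Hurwitz polynomial
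$$p_n(s):=(s+\tan\theta_0)^{n-2m}\,(s^2+2\zeta_na_0s+a_0^2)^m\tag{16}$$
has damping ratio $\zeta_n$. At $\omega=1$ it has $\varrho=1$ and $\Phi=2\pi$, so $p_n(s)-s^n$ vanishes at $s=j$. The next lemma shows that $p_n$ is extremal for $n\ge6$. For $n\ge4$ we write $\bar\zeta_n:=\zeta_{\max\{n,6\}}$.

**Lemma 3.** For each $n\ge4$ there is $\kappa\in(0,3\sqrt3/5]$ such that every Hurwitz $p$ of degree $n$ with $\zeta(p)>\bar\zeta_n$ satisfies
$$\varrho>\mathrm e^{\kappa(\Phi-2\pi)}\qquad\text{for all }\omega>0.\tag{17}$$

*Proof.* First let $n\ge6$. Put $\ell:=\ln\mathcal R_{\zeta_n}$ and $\kappa:=\ell'(\phi_0)$. Logarithmic differentiation of $1-a^2+2j\zeta_na$ gives
$$\ell'(\phi)=\frac{a\,(a^2-1+2\zeta_n^2)}{\zeta_n(1+a^2)},\tag{18}$$
where $a$ increases with $\phi$. The right side is nonpositive for $a^2\le1-2\zeta_n^2$. Beyond that point it is positive and strictly increasing.

We claim that $\kappa>0$. For even $n$, this follows from $a_0^2-1+2\zeta_n^2=\sin^2(\pi/m)$. For odd $n$, (12) and $Z_m(\theta)\le\zeta_n$ imply
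$$m\,\ell\!\left(\frac{2\pi-\theta}{m}\right)-\ln\cos\theta\ge0,\qquad0<\theta<\pi/2,$$
with equality at $\theta_0$. Differentiating there gives $\kappa=\tan\theta_0>0$.

Thus $\ell'<\kappa$ to the left of $\phi_0$ and $\ell'>\kappa$ to the right. Therefore
$$\ell(\phi)\ge\ln R_0+\kappa(\phi-\phi_0),\qquad0<\phi<\pi.\tag{19}$$
For odd $n$, convexity of $-\ln\cos$ also gives
$$\ln R_{m+1}\ge-\ln\cos\theta_0+\kappa(\phi_{m+1}-\theta_0).$$
Apply (14) and (19) to the $m$ quadratic factors and sum over all factors. Since $R_0^m=\cos\theta_0$ and $m\phi_0+\theta_0=2\pi$, the result is (17).

To bound $\kappa$, note that $R_0\le1$ and $\phi_0\le2\pi/3$ give $a_0^2\le3/2$. By (18) and $1/\sqrt8\le\zeta_n<1/\sqrt2$,
$$\kappa\le\frac{\sqrt6}{5}\left(\frac1{2\zeta_n}+2\zeta_n\right)\le\frac{3\sqrt3}{5}.$$

For $n=4,5$ take the value of $\kappa$ belonging to order six. By (14) and (19), each factor satisfies $\ln R_i>\kappa(\phi_i-2\pi/3)$. There are at most three factors, so (17) follows. ∎

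*Step 3.* Inequality (17) is sharp near $\Phi=2\pi$ but weak for small $\Phi$. The next lemma covers that range and limits how fast the phase can change.

**Lemma 4.** Let $p$ be Hurwitz with $\zeta(p)>1/\sqrt8$. Then $\omega^{9/4}\Phi(\omega)$ is nondecreasing. Moreover, whenever $0<\Phi<\pi$,
$$\varrho\ge\cos\Phi-\tfrac15\sin\Phi,\tag{20}$$
$$\varrho>\cos\Phi+\tfrac58(\Phi-1)\sin\Phi.\tag{21}$$

*Proof.* Euler's product for the sine gives $\sin\phi\le\phi\,\mathrm e^{-\phi^2/6}$ on $[0,\pi]$.

*Phase A.* By (13), each factor satisfies
$$\left(\frac{d\ln\phi}{d\ln a}\right)^2\le\frac{\sin^2\phi}{\phi^2}(1+7\sin^2\phi)\le1+7\phi^2\mathrm e^{-2\phi^2/3}\le1+\frac{21}{2\mathrm e}<\frac{81}{16}.$$
Summing over the factors gives $-\omega\Phi'(\omega)\le\frac94\Phi$, which is the first claim.

*Phase B.* Write $R:=\mathcal R_{1/\sqrt8}(\phi)$, so that $R\mathrm e^{j\phi}=1-a^2+ja/\sqrt2$ for some $a>0$. With $f(\phi):=\cos\phi-\frac15\sin\phi$,
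$$R\,(R-f(\phi))=a\left(a^3-\frac a2+\frac1{\sqrt{50}}\right)>0,$$
because $a^3-a/2\ge-1/\sqrt{54}$. By (14), $R_i>f(\phi_i)$ for every factor.

If $f(\Phi)\le0$, then (20) is trivial. Otherwise $\ln f$ is concave on $[0,\Phi]$ and vanishes at zero, so it is subadditive. Hence $f(\Phi)\le\prod_if(\phi_i)\le\varrho$.

*Phase C.* We first show that $R\ge\mathrm e^{-\phi/2}$. By (12), $1/R$ is the positive root of $X^2-X\cos\phi-2\sin^2\phi$. It suffices to show that this quadratic is nonnegative at $X=\mathrm e^{\phi/2}$. Using $\cos\phi\le1-\frac12\sin^2\phi$ and $\sin^2\phi\le\phi^2/(1+\phi^2/3)$, its value there is at least
$$\mathrm e^{\phi}-\mathrm e^{\phi/2}-\left(2-\tfrac12\mathrm e^{\phi/2}\right)\sin^2\phi\ \ge\ \frac\phi2+\frac{3\phi^2}8+\frac{7\phi^3}{48}-\left(\frac32-\frac\phi4\right)\frac{\phi^2}{1+\phi^2/3}.$$
Multiplied by $16(1+\phi^2/3)/\phi$, the right side becomes
$$(3\phi-2)^2+2(\phi-1)^2(\phi+2)+\tfrac79\phi^4>0.$$
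Together with (14), this gives $\varrho\ge\mathrm e^{-\Phi/2}$.

Let $F(\Phi)$ be the right side of (21). Then
$$16\left(F'+\tfrac12F\right)=(10\Phi-2)\cos\Phi-(11-5\Phi)\sin\Phi.$$
This expression is negative for $0<\Phi\le1/5$. For $1/5<\Phi<\pi$, the inequality $\Phi\cot\Phi\le1-\Phi^2/3$ bounds it above by
$$-\frac{\sin\Phi}{3\Phi}\left[(\Phi-1)^2(10\Phi+3)+3-\Phi\right]<0.$$
Hence $\mathrm e^{\Phi/2}F(\Phi)<F(0)=1$, which proves (21). ∎

### B. The Hexagonal Multiplier

Inequality (17) calls for a multiplier with phase $-\arctan\kappa$ near $\Phi=2\pi$, whereas (20) calls for a phase lead at high frequency. The following construction provides both.

Let $\mathcal E(\nu)$ be the piecewise linear function with $\mathcal E(i)=\mathrm e^{j\pi i/3}$ at the integers $i$. It traces a regular hexagon, and its Fourier series is classical [20]:
$$\mathcal E(\nu)=\sum_{l\in\mathbb Z}h_l^{-2}\,\mathrm e^{jh_l\nu},\qquad h_l:=\frac\pi3+2\pi l.$$
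Indeed, $\mathcal E$ has mean zero and its slope jumps by $-\mathrm e^{j\pi i/3}$ at $i$, so $\mathcal E''=-\sum_l\mathrm e^{jh_l\nu}$ as a distribution. The coefficients $h_l^{-2}$ are positive and sum to $\mathcal E(0)=1$. Hence, for any $\omega_c>0$,
$$M:=2\,(1-\mathcal E(\nu))+j(\sqrt3-\kappa)\,\nu,\qquad\nu:=\omega/\omega_c,\tag{22}$$
has the form (9). It is affine in $\nu$ between consecutive integers, and its values at $\nu=0,1,2,3$ are
$$0,\qquad1-j\kappa,\qquad3+j(\sqrt3-2\kappa),\qquad4+3j(\sqrt3-\kappa).\tag{23}$$

**Lemma 5.** Let $p$ be Hurwitz of degree $n\ge4$ with $\zeta(p)>\bar\zeta_n$, and take $\kappa$ from Lemma 3. Choose $\omega_c$ so that $\Phi=\pi$ at $\nu=2^{4/9}$. Then (22) satisfies $\operatorname{Re}[M(\omega)H(j\omega)]>0$ for all $\omega>0$.

*Proof.* Write $M=U+jV$, and note that $0\le U\le4$. By (11), we must show that
$$U(\varrho-\cos\Phi)+V\sin\Phi>0.\tag{24}$$
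For $0<\nu\le3$ we have $U>0$. With $k:=-V/U$, inequality (24) then reads $\varrho>\cos\Phi+k\sin\Phi$. Lemma 4 and the choice of $\omega_c$ give
$$\nu^{9/4}\Phi\le2\pi\ \text{ if }\Phi\ge\pi,\qquad\nu^{9/4}\Phi\ge2\pi\ \text{ if }\Phi<\pi.\tag{25}$$

*Phase A: $\Phi\ge2\pi$.* By (25), $\nu\le1$, so $k=\kappa$. With $\chi:=\Phi-2\pi\ge0$,
$$\cos\Phi+k\sin\Phi\le1+\kappa\chi\le\mathrm e^{\kappa\chi}<\varrho.$$

*Phase B: $\pi\le\Phi<2\pi$.* Put $\chi:=2\pi-\Phi\in(0,\pi]$ and $u:=\max\{\nu-1,0\}<1$. By (25), $\Phi\le2\pi/(1+2u)$, that is, $\chi\ge4\pi u/(1+2u)$. From (23) and $\sqrt3+\kappa<\pi$,
$$\kappa-k=\frac{(\sqrt3+\kappa)\,u}{1+2u}\le\frac\chi4.$$
On the other hand,
$$\mathrm e^{-\kappa\chi}-\cos\chi+\kappa\sin\chi=(1+\kappa^2)\int_0^\chi\mathrm e^{-\kappa(\chi-y)}\sin y\,dy\ \ge\ (1+\kappa^2)\,\mathrm e^{-\kappa\chi/3}\,\frac{\chi\sin\chi}{2}.$$
Here we used $\sin y\ge(y/\chi)\sin\chi$, followed by Jensen's inequality for the density $2y/\chi^2$.

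The function $(1+\kappa^2)\mathrm e^{-\kappa\pi/3}$ is decreasing in $\kappa$ and exceeds $1/2$ at $\kappa=3\sqrt3/5$. The last lower bound is therefore at least $\frac14\chi\sin\chi$. By (17),
$$\varrho>\mathrm e^{-\kappa\chi}\ge\cos\chi-\left(\kappa-\tfrac\chi4\right)\sin\chi\ge\cos\Phi+k\sin\Phi.$$

*Phase C: $0<\Phi<\pi$.* Now $\sin\Phi>0$ and $\nu>2^{4/9}>4/3$. Increasing $\kappa$ lowers $V$ and leaves $U$ unchanged. It therefore suffices to verify (24) with $\kappa=3\sqrt3/5$.

At $\nu=5/2$ and $\nu=3$ we have $V=\sqrt3/2$ and $V=6\sqrt3/5$. At integers $i\ge4$ we have $V\ge\frac{2\sqrt3}{5}i-\sqrt3\ge\frac{3\sqrt3}5$. Thus $V>4/5\ge U/5$ for all $\nu\ge5/2$, and (24) follows from (20).

For $4/3\le\nu\le5/2$ we claim that $k\le\frac58(\frac94-\nu)$. At $\nu=\frac43,\,2,\,\frac52$ this reads
$$\frac{7\sqrt3}{25}\le\frac{55}{96},\qquad\frac{\sqrt3}{15}\le\frac5{32},\qquad-\frac{\sqrt3}7\le-\frac5{32},$$
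all of which hold. Between these points, $V+\frac58(\frac94-\nu)U$ is a concave quadratic, so the claim follows.

Finally, $\nu^{9/4}(\frac{13}4-\nu)\le(9/4)^{9/4}<2\pi$. By (25), $\Phi>\frac{13}4-\nu$. Hence $k\le\frac58(\Phi-1)$, and (24) follows from (21). ∎

## IV. Main Results

We first prove convergence above the threshold, and then construct gains for which convergence fails.

### A. Convergence on the Entire Funnel

**Theorem 1.** Consider the PPO (2) under Assumptions 1 and 2. A Hurwitz polynomial $p$ of degree $n$ is admissible in each of the following cases:

1. $n=2$ or $n=3$;
2. $n=4$ or $n=5$, and $\zeta(p)>1/\sqrt8$;
3. $n\ge6$ and $\zeta(p)>\zeta_n$, with $\zeta_n$ given by (15).

*Proof.* For $n\le3$, the polynomial $q$ has positive coefficients and degree at most two, so it is Hurwitz. Take the Popov multiplier $M=1+j\omega/\gamma_1$, and set $\gamma_3:=0$ if $n=2$. By (11) and the Hurwitz condition,
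$$\varrho^2\operatorname{Re}[M(\omega)H(j\omega)]=\varrho^2+\frac{\gamma_1\gamma_2-\gamma_3}{\gamma_1\omega^2}>0.$$
Lemma 2 proves case 1, which agrees with the third-order result [11].

For $n\ge4$, by Lemmas 2 and 5 it remains to show that $q$ is Hurwitz. Move all roots of $p$ along straight segments to $-1$. The sector of damping ratios above $\bar\zeta_n$ is convex, so the hypothesis persists along this path. Throughout, $q$ has degree $n-1$ and $q(0)>0$.

By (11), a root $j\omega$ of $q$ with $\omega>0$ would require $\varrho=1$ and $\Phi\in\{2\pi,4\pi,\dots\}$. This contradicts (17), so no root of $q$ meets the imaginary axis along the path. At its end, $q=(s+1)^n-s^n$, whose roots have real part $-1/2$. ∎

*Remark 2.* For admissible $p$ and sufficiently small $r_\infty$, estimate (3) gives
$$\|\tilde e(t)\|\le c\,(\|\tilde e(0)\|+\bar\Delta)\,r_\infty\qquad\text{for }t\ge\frac{n\,r_\infty}{\alpha}\ln\frac1{r_\infty}.$$
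By causality, this holds for as long as $|\Delta|\le\bar\Delta$. An $O(r_\infty)$ error after a vanishing transient is the observer property behind the separation argument in [1, Theorem 2]. Theorem 1 supplies it without the sector and initialization conditions imposed there. The constants are also independent of $r(0)$ and of the initial distance to the funnel boundary. The actuator feasibility conditions of [1] are not addressed here.

### B. Sharpness of the Threshold

**Theorem 2.** Consider the PPO (2) under Assumption 2, with $\Delta\equiv0$ and $r\equiv r_\infty$.

1. For $n\ge5$, the Hurwitz polynomial $p_n$ in (16) has damping ratio $\zeta_n$ and is not admissible. Arbitrarily close to $p_n$ there are Hurwitz polynomials for which some initial error, independent of $r_\infty$, produces exponential growth of $\|\tilde e(t)\|$, although $|\tilde e_1(t)|<r_\infty$ for all $t\ge0$.
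2. For $n=4$ and $T=\operatorname{artanh}$, there are gains such that $s^4+Jq(s)$ is Hurwitz for every $J\ge1$, yet (5) has a nonconstant periodic solution. In particular, $p$ is Hurwitz and not admissible.

*Proof.* *Phase A.* The polynomial $q_n:=p_n-s^n$ vanishes at $j$, so $p_n$ is not admissible by Lemma 1. For small $\delta>0$, the polynomial $s^n+q_n(s-\delta)$ is Hurwitz, and $q_n(s-\delta)$ vanishes at $\delta+j$. Since $x_2=\tilde e_2$ when $r\equiv r_\infty$, Lemma 1 gives the rest of claim 1.

*Phase B.* For claim 2 we use a $1{:}3$ resonance between two lightly damped modes. Such pairs of modes also occur in the examples of Fitts [13].

We work in the Banach algebra of real $2\pi$-periodic functions $Y=\sum_lY_l\mathrm e^{jl\tau}$ with norm $\sum_l|Y_l|$. We seek $x_1=\sqrt\varepsilon\,Y$ with
$$Y=Y^0+Y^\perp,\qquad Y^0:=2\cos\tau-2\sin3\tau,$$
where $Y^\perp$ contains only odd harmonics with $|l|\ge5$. Thus $Y_1=1$ and $Y_3=j$. The map
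$$N(Y,\varepsilon):=\sum_{i\ge1}\frac{\varepsilon^i\,Y^{2i+1}}{2i+1}$$
is analytic near $(Y^0,0)$, and its values contain only odd harmonics. For $\varepsilon>0$ we have $\psi(\sqrt\varepsilon\,Y)=\sqrt\varepsilon\,N$. Consider the equations
$$p(jl)Y_l+q(jl)N_l=0\quad(l=1,3),\qquad Y_l+H(jl)N_l=0\quad(l\text{ odd},\ |l|\ge5),\tag{26}$$
in the unknowns $\gamma\in\mathbb R^4$ and $Y^\perp$.

At $\varepsilon=0$ they are solved by $Y^\perp=0$ and $p=(s^2+1)(s^2+9)$. Near this polynomial, $(H(jl))_{|l|\ge5}$ is a bounded sequence that depends smoothly on $\gamma$ in the supremum norm. The derivative of (26) with respect to the unknowns is
$$(\delta q,\delta Y^\perp)\mapsto(\delta q(j),\ j\,\delta q(3j),\ \delta Y^\perp).$$
It is invertible, because a real cubic is determined by its values at $\pm j$ and $\pm3j$. The implicit function theorem gives a smooth family of solutions for small $\varepsilon$.

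*Phase C.* The first and third Fourier coefficients of $(Y^0)^3$ are $9+3j$ and $1+9j$. At $\varepsilon=0$ we have $q(j)=-1$ and $q(3j)=-81$. Hence (26) yields
$$p(j)=(3+j)\varepsilon+O(\varepsilon^2),\qquad p(3j)=27(9-j)\varepsilon+O(\varepsilon^2).$$
Equivalently,
$$\gamma=\left[\tfrac54\varepsilon,\ \ 10-30\varepsilon,\ \ \tfrac94\varepsilon,\ \ 9-27\varepsilon\right]^T+O(\varepsilon^2).$$
For positive coefficients, $s^4+Jq(s)$ is Hurwitz exactly when
$$J(\gamma_1\gamma_2\gamma_3-\gamma_1^2\gamma_4)>\gamma_3^2.$$
The bracket equals $\frac{225}{16}\varepsilon^2+O(\varepsilon^3)$, while $\gamma_3^2=\frac{81}{16}\varepsilon^2+O(\varepsilon^3)$. So for small $\varepsilon>0$ the condition holds for all $J\ge1$.

Fix such an $\varepsilon$, with $\sqrt\varepsilon\,|Y|<1$. Let $x$ be the unique $2\pi$-periodic solution of $x'=A_ox-\gamma\,\psi(\sqrt\varepsilon\,Y)$. Its first component has Fourier coefficients $-\sqrt\varepsilon\,H(jl)N_l=\sqrt\varepsilon\,Y_l$. Hence $x_1=\sqrt\varepsilon\,Y$, and $x$ is a nonconstant periodic solution of (5). ∎

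**Corollary 1.** Under Assumptions 1 and 2,
$$\zeta_n^*=\zeta_n\qquad\text{for every }n\ge6.$$
In particular, $\zeta_n^*=\cos(2\pi/n)/\sqrt2$ for even $n\ge6$, and $\zeta_n^*\to1/\sqrt2$ as $n\to\infty$. In lower orders,
$$\zeta_2^*=\zeta_3^*=0,\qquad\zeta_4^*\le1/\sqrt8,\qquad0<\zeta_5\le\zeta_5^*\le1/\sqrt8.$$
For $T=\operatorname{artanh}$ we also have $\zeta_4^*>0$. For this barrier, all Hurwitz polynomials of degree $n$ are therefore admissible if and only if $n\le3$.

*Proof.* Combine Theorems 1 and 2. The limit follows from $Z_m(0)\le\zeta_n<1/\sqrt2$. ∎

**Table I.** Damping threshold for the logarithmic barrier, rounded to three decimals.

| $n$ | 2, 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\zeta_n^*$ | 0 | in (0, 0.354] | in [0.140, 0.354] | 0.354 | 0.390 | 0.500 | 0.513 | 0.572 | 0.707 |

*Remark 3.* The threshold is a worst-case quantity, and particular polynomials below it may be admissible. Theorem 2 does not contradict [1], where $r(0)$ and a compact set of initial errors are fixed before $r_\infty$ is reduced. It does show that an output error confined to its funnel need not indicate accurate derivative estimates.

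## V. Illustrative Examples

The following examples are computed analytically, with $T=\operatorname{artanh}$.

### A. Example I: Repeated Complex Poles

Let $p=(s^2+2\zeta s+1)^m$ with $m\ge3$ and $0<\zeta\le1$. Then $q$ vanishes at $\lambda=1/z$, where
$$z=-\zeta+\sqrt{\zeta^2-1+\mathrm e^{2\pi j/m}}$$
and the square root is the principal one. We have $\operatorname{Re}z\ge0$ exactly when $\sin^2(2\pi/m)\ge4\zeta^2(1-\cos(2\pi/m))$, that is, when $\zeta\le\zeta_{2m}$. By Lemma 1 and Theorem 1, this polynomial is admissible if and only if
$$\zeta>\frac{\cos(\pi/m)}{\sqrt2}.$$
For $m=3$ and $\zeta=0.3$ we find $|\lambda|^2/\operatorname{Re}\lambda=1/\operatorname{Re}z\approx20.1$. With a constant funnel and $\Delta\equiv0$, the error starting from $[0,21,0,0,0,0]^T$ diverges for every $r_\infty$. The linear HGO with the same gains converges.

### B. Example II: Comparison with the Sector Condition

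The sector condition of [1] requires a common quadratic Lyapunov function for $A_o$ and
$$A_o(J)=A_o+(J-1)CC^TA_o,\qquad J=\frac1{1-\bar\xi_o^2},$$
where $\bar\xi_o$ is the fraction of the funnel covered by the analysis. Following the argument of [21], such a function also serves $A_o(J)+\omega^2A_o^{-1}$, so this matrix is nonsingular for all $\omega$. Since $H(s)=-C^TA_o(sI-A_o)^{-1}C$, the rank-one determinant formula and continuity from $\omega=\infty$ give
$$1+(J-1)\operatorname{Re}H(j\omega)>0.$$
For $p=(s^2+0.72s+1)^3$ we have $\operatorname{Re}H(10j/11)\approx-0.275$. The sector condition therefore forces $\bar\xi_o<0.89$. Since $\zeta(p)=0.36>\zeta_6$, Theorem 1 gives (3) on the entire funnel.

## VI. Conclusions

We determined how much damping guarantees that a PPO of order $n\ge6$ converges like a linear HGO on its entire funnel. The result holds for noise-free measurements with bounded $n$-th derivative, small terminal width, and barriers whose slope is smallest at the origin. Order-independent tuning by damping ratio cannot improve on the classical value $1/\sqrt2$, but every fixed order needs strictly less. For the logarithmic barrier, the plain Hurwitz rule holds up to order three and fails at order four through a nonlinear resonance. The exact thresholds for $n=4,5$ and the effect of measurement noise remain open.
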